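# Breeding Chromosome Mosaics for Polygenic Traits: The Cost of Random Crossovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Genomic block selection asks which source should supply each block of a genome. Finer blocks give a larger gain, but in a breeding program each new boundary inside a chromosome must be made by a crossover, and crossovers fall at random. We determine what this costs, over all adaptive breeding schemes and with no limit on the number of generations. Our model has a fixed genetic map, Poisson crossovers, one gamete per meiosis, and free storage, genotyping and pairing of gametes.

We prove that $n$ meioses yield a genome with at most $n\,e^{-\Omega(\sqrt{\log n})}$ junctions in expectation. A recursive scheme matches this bound up to the constant in the exponent. Hence stacking $k$ equally spaced loci from two alternating sources takes $k\,e^{\Theta(\sqrt{\log k})}$ meioses. If the reciprocal product of each meiosis can also be kept, $O(k\log k)$ suffice. Under the infinitesimal model with known scores, the largest expected gain from $n$ meioses is $\sqrt n\,e^{-\Theta(\sqrt{\log n})}$ standard deviations of the score. For a fixed number of traits, the same expression describes the radius of the set of attainable score vectors.

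**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms; Applied computing → Computational genomics

**Keywords and phrases** genomic block selection, gene pyramiding, selection limits, recombination, lower bounds

## 1 Introduction

Crop and yeast breeders can score chromosomal segments for their effects on complex traits, and can therefore specify a genome much better than any they possess. Zuk [15] formalized this as *genomic block selection*: one of $C$ sources is chosen for each block so as to minimize a loss of the summed polygenic scores. He gave algorithms for the problem and estimated the gain for linear losses. Selection of segments smaller than chromosomes was left as a direction for further work.

With $k$ equal blocks the gain is of order $\sqrt k$, so the model places no limit on the benefit of finer blocks. The limit comes from making the genome. In ordinary breeding the parents are chosen first, and the crossover positions are drawn afterwards. Each of the $k-1$ joins in a mosaic needs a crossover in a window of length about $1/k$. Screening for each join in a separate family costs order $k^2$ meioses. Waiting for every window to receive some crossover costs only order $k\log k$.

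Combining prescribed loci is known as gene pyramiding. Servin et al. [12] optimized over a class of pedigrees, and Canzar and El-Kebir [1] proved that optimizing a crossing schedule is NP-hard. De Beukelaer et al. [3] allow several genotypes to be selected from one seed lot, a device that we also use. The closest formulation to ours is the recent preprint [7], which studies the total number of births over all adaptive strategies. For quantitative traits, long-term gain has been analyzed under specified selection rules, in finite populations [10] and with infinitely many linked loci [11, 14]. We know of no earlier determination of the growth rate of the optimal cost or the optimal gain on a fixed genetic map.

We consider two questions:

1. How many meioses does it take to breed a prescribed mosaic of $k$ blocks?
2. What is the largest gain that any breeding scheme can obtain from $n$ meioses?

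We give three results, all for Poisson crossovers on a fixed map.

The main one is a lower bound (Theorem 3). When each meiosis yields one gamete, at most a fraction $e^{-\Omega(\sqrt{\log n})}$ of $n$ crossovers can, in expectation, be collected as junctions of one genome. This holds for any number of generations, any amount of storage and any selection rule.

The second is a recursive scheme whose overhead has the same form (Theorem 7). The answer to the first question is therefore $k\,e^{\Theta(\sqrt{\log k})}$ for equally spaced loci with alternating sources. The overhead exceeds every power of $\log k$, and it falls to $O(\log k)$ if reciprocal gametes are recovered (Proposition 9).

The third answers the second question under the infinitesimal model, for a fixed number of traits with known scores (Theorem 10).

## 2 The Mosaic Breeding Problem

### 2.1 Background and Breeding Schemes

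The genome is the interval $[0,1)$, divided into $M$ subintervals called chromosomes. A *haplotype* is a right-continuous step function $H:[0,1)\to[C]$, which records the source of each position. The $C\ge2$ constant functions are the *sources*. Following Fisher [5], we call a discontinuity inside a chromosome a *junction*. We write $\mathsf J(H)$ for the number of junctions of $H$.

A *meiosis* takes two parent haplotypes and returns one gamete. Its crossovers form a Poisson process of intensity $\lambda>0$ on $[0,1)$. On each chromosome the gamete starts from a parent chosen by a fair coin, and it switches parent at each crossover. This randomness is independent of everything else.

A *scheme* performs $n$ meioses in sequence and then outputs one available haplotype $F$. The sources and all earlier gametes are available, as is any haplotype composed of whole chromosomes of available haplotypes. The scheme may choose each pair of parents using all earlier crossovers, the polygenic scores and its own coins. For $n=0$ this is chromosomal selection as in [15]. A diploid breeding program is a special case, with two meioses per birth.

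### 2.2 Preliminaries

The *splice* $L|_xR$ equals $L$ on $[0,x)$ and $R$ on $[x,1)$. A meiosis of $L$ and $R$ is *clean at* $x$ if $x$ is its only crossover and it copies $L$ to the left of $x$ and $R$ to the right, on all chromosomes. A meiosis is clean at some point of an interval $G$ with probability
$$p\,|G|,\qquad p=2^{-M}\lambda e^{-\lambda}. \tag{1}$$

A *cell of level* $j$ is an interval $[i2^{-j},(i+1)2^{-j})$. We write $\mathrm H$, $\mathrm I$ and $\mathrm D$ for entropy, mutual information and relative entropy, in natural logarithms. We use their chain rules and Pinsker's inequality $\|P-Q\|_{TV}\le\sqrt{\mathrm D(P\|Q)/2}$ [2]. Unless stated otherwise, implied constants may depend on the fixed parameters of the model.

### 2.3 Target Assembly and the Gain due to Breeding

▶ **Problem 1.** *Given $k$ disjoint closed intervals, possibly single loci, and a source for each, breed a haplotype that agrees with the prescribed source on every interval.*

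For $T$ traits, let $W_1,\dots,W_C$ be independent Brownian motions in $\mathbb R^T$, with positive definite covariance $\Sigma$ per unit length. A segment $[u,v)$ from source $i$ has score $W_i(v)-W_i(u)$. The score $X_H$ of a haplotype is the sum over its segments. Restricted to whole chromosomes, this is the infinitesimal model of [15] with unrelated sources. Put $\|x\|=\sqrt{x^t\Sigma^{-1}x}$.

▶ **Definition 2.** *For trait weights $w\neq0$, the* optimal expected gain *$\Gamma(n)$ is the supremum of $\mathbb E\,w^tX_F$ over schemes with $n$ meioses.*

A random selection has mean score zero and standard deviation $\sigma_w=\sqrt{w^t\Sigma w}$.

## 3 Algorithms and Complexity

### 3.1 A Lower Bound for All Schemes

▶ **Theorem 3.** *There is an absolute constant $c>0$ such that every scheme with $n\ge1$ meioses satisfies*
$$\mathbb E\,\mathsf J(F)\le A\,n\,e^{-c\sqrt{\ln n}},$$
*where $A$ depends only on $M$ and $\lambda$.*

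The proof compares the crossovers needed to build $F$ at different resolutions. Within a short cell, a crossover uses two haplotypes and makes one. Each haplotype is thus used twice on average. A use transmits the newest crossover of the haplotype about half the time, so two uses are barely enough. We show that they are in fact not enough, and a fixed fraction of the needed crossovers drops out at a finer resolution. A scheme can postpone this loss by discarding gametes, but keeping a fraction $\theta$ of them postpones it for only $O(\log(1/\theta))$ levels.

#### 3.1.1 Splicing processes and programs

A *splicing process* with $n$ steps and density bound $\Lambda\ge1$ has a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$. At step $s$:

- The parents $L_s,R_s$ are sources or earlier products, and are $\mathcal F_{s-1}$-measurable.
- The *cut* $x_s\in[0,1)$ is $\mathcal F_s$-measurable, with conditional density at most $\Lambda$ given $\mathcal F_{s-1}$.
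- The product is $Z_s=L_s|_{x_s}R_s$.

The output $F$ is a source or a product, chosen with full hindsight. Here $[0,1)$ is a single chromosome.

▶ **Proposition 4.** *In a splicing process, $\mathbb E\,\mathsf J(F)\le A_\Lambda\,n\,e^{-c\sqrt{\ln n}}$, where $c>0$ is absolute and $A_\Lambda$ depends only on $\Lambda$.*

Appendix A.1 deduces Theorem 3 by exposing the crossovers of each meiosis one at a time. We now prove Proposition 4.

A step is *in* a cell if its cut lies there. Fix a set $\mathcal N\subset[n]$ of steps. If $H$ is not constant on a cell $I$, its *owner on* $I$ is the earliest step of $\mathcal N$ in $I$ whose product agrees with $H$ on $I$, when there is such a step. The owner depends on $H$ only through its restriction to $I$.

We call $\mathcal N$ a *level-$j$ program* if, for every cell $I$ of level $j$:

- $F$ is constant on $I$ or has an owner on $I$.
- Each parent of each step $s\in\mathcal N$ in $I$ is constant on $I$ or has an owner on $I$ earlier than $s$.

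The set $[n]$ is a level-0 program. Almost surely no cut is dyadic. Then every junction of $F$ is the cut of a step of any program, so
$$|\mathcal N|\ge\mathsf J(F). \tag{2}$$

We use the following *tracing* argument. Let $H$ have owner $s_1$ on $I$, and suppose that $H$ is not constant on a cell $J\subset I$. If $s_1$ is not in $J$, its product copies $J$ from one parent. Let $s_2<s_1$ be the owner of that parent on $I$, and continue. All products in this chain agree with $H$ on $J$, and the chain ends at a step in $J$.

Hence $F$, and each parent of a step $s\in\mathcal N$ in $I$, is constant or has an owner on every cell $J\subset I$. For a parent, that owner precedes $s$. In particular, a program remains a program at every finer level.

To *prune* a level-$j$ program $\mathcal N$ at level $j'>j$, keep the steps that are owners, on some level-$j'$ cell $J$, of $F$ or of a parent of a step of $\mathcal N$ in $J$. The kept steps form a level-$j'$ program $\mathcal N'$. All owners below refer to $\mathcal N$.

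A kept step $s$ in a level-$j'$ cell $J$ is *regular* if $Z_s$ differs on $J$ from $F$ and from the product of every other step of $\mathcal N$ in $J$.

▶ **Lemma 5.** *At most $2|\mathcal N\setminus\mathcal N'|+2^{j'}$ steps of $\mathcal N$ are not regular. Let $s$ be a regular step in a level-$j'$ cell $J$, and let $I\supset J$ be a cell of level at least $j$. Then some step $s'\in\mathcal N$ in $I$ has a parent $P$ whose owner on $I$ is $s$, and either $s'$ is in $J$ or it copies $J$ from $P$.*

**Proof.** At most one kept step per cell agrees there with $F$. If another step of $\mathcal N$ duplicates the product of a kept step on its cell, that other step is not kept, and it determines the kept one. This gives the count.

A regular step $s$ is the owner on $J$ of a parent of some step $s_0\in\mathcal N$ in $J$. Trace this parent on $I$ down to $J$. By regularity the chain $s_1,s_2,\dots$ ends at $s$. Take $s'$ to be the step listed just before $s$ in $s_0,s_1,s_2,\dots$ ◀

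#### 3.1.2 Pruning removes a fixed fraction

▶ **Proposition 6.** *There is an absolute even integer $r$ with the following property. Let $\mathcal N$ be any random level-$j$ program, and let $m=\mathbb E|\mathcal N|>0$. Let $j'=j+rq$, where the integer $q$ satisfies $q\ge r^2\ln(e\Lambda n/m)$ and $2^{j'}\le m/r$. Then pruning at level $j'$ gives*
$$\mathbb E|\mathcal N'|\le(1-1/r)\,m .$$

**Proof.** Let $r$ be large and put $\delta=r^{-1/2}$. All implied constants in this proof are absolute. Suppose that $\mathbb E|\mathcal N\setminus\mathcal N'|<m/r$. By Lemma 5, the expected number of steps of $\mathcal N$ that are not regular is at most $3m/r$.

For random variables $\psi_s$, write
$$\langle\psi\rangle=\frac1m\,\mathbb E\sum_{s\in\mathcal N}\psi_s .$$
This is an expectation over a random step of $\mathcal N$. We omit the index $s$ and identify events with their indicators.

**Step 1: on some block of levels the cuts are nearly uniform.**

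The set $\mathcal N$ may depend on the future, so we reveal it in advance and account for the information revealed. This use of the chain rule is familiar from parallel repetition [9], and the averaging over scales from local entropy averages [6].

Let $\mathcal G_s=\sigma(\mathcal F_{s-1},\mathcal N)$, and let $Y_s$ be the level-$j'$ cell containing $x_s$. Then
$$\sum_s\mathrm I(Y_s;\mathcal N\mid\mathcal F_{s-1})\le\sum_s\big[\mathrm H(\mathcal N\mid\mathcal F_{s-1})-\mathrm H(\mathcal N\mid\mathcal F_s)\big]\le\mathrm H(\mathcal N)\le m\ln(en/m).$$
The last inequality follows from subadditivity of entropy and concavity of the binary entropy function.

Let $\pi_s$ and $\pi_s'$ be the laws of $Y_s$ given $\mathcal G_s$ and $\mathcal F_{s-1}$ respectively, and let $U$ be the uniform law. Since $\pi'_s\le\Lambda U$, we have $\mathrm D(\pi_s\|U)\le\mathrm D(\pi_s\|\pi'_s)+\ln\Lambda$. Also $\mathbb E\,\mathrm D(\pi_s\|\pi_s')=\mathrm I(Y_s;\mathcal N\mid\mathcal F_{s-1})$. Therefore
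$$\langle\mathrm D(\pi\|U)\rangle\le\ln(e\Lambda n/m).$$

Split the levels from $j$ to $j'$ into $q$ blocks of $r$ levels. By the chain rule, some block, from level $b$ to level $b+r$, contributes at most $r^{-2}$ to this relative entropy. Say that cells of level $b+t$ have *depth* $t$, and let $I^t$ be the depth-$t$ cell containing $x_s$. The event $s\in\mathcal N$ is $\mathcal G_s$-measurable. So by Pinsker's and Jensen's inequalities, the law of $I^r$ given $\mathcal G_s$ and $I^0$ is within average total variation $1/r$ of uniform. This gives:

> **(U)** Let $\psi$ be a function of $\mathcal G_s$ and $I^r$ with $|\psi|\le1$, and let $0\le t\le r$. Replacing $\psi$ by its average over the depth-$r$ cells in $I^t$ changes $\langle\psi\rangle$ by at most $4/r$.

Indeed, $\psi$ minus that average is bounded by 2 and has mean zero under the uniform law on $I^0$.

We need some more terms. A *use* is a step $s\in\mathcal N$ together with its left or right parent $P$. Its *owner at depth* $t$ is the owner of $P$ on $I^t$. The use *serves* this owner $o$ if $x_o\in I^r$, or if $x_o$ lies on the side of $x_s$ that $Z_s$ copies from $P$. By Lemma 5, every regular step is served at every depth.

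Let $a(H,J)\in[0,1)$ be the relative position in $J$ of the cut of the owner of $H$ on $J$. Put $a(H,J)=*$ if there is no owner. For the parents of $s$ and all cells $J\subset I^0$, these values are determined by $\mathcal G_s$ and $I^0$, because the owners precede $s$.

**Step 2: left and right parents have the same statistics.**

Let $t\in\{r/2,\,r/2+1\}$. We claim that, for every measurable $\varphi:[0,1)\cup\{*\}\to[0,1]$,
$$\langle\varphi(a(L,I^t))\rangle=\langle\varphi(a(R,I^t))\rangle+O(\delta). \tag{3}$$

For a cell $J$ of depth at most $t$, let $f(H,J)$ be the mean of $\varphi(a(H,J'))$ over the depth-$t$ cells $J'\subset J$. For $J$ of depth at most $t-2$, let $\omega(H,J)$ be the largest value of $|f(H,J')-f(H,J)|$ over the four quarters $J'$ of $J$.

Along the cells containing a uniform point of $I^0$, the values $f(H,\cdot)$ form a martingale in $[0,1]$. Its increments are orthogonal, so the means of $\omega^2$ at the even depths sum to at most 1. By (U), there is an even $i\le t-2$ with $\langle\omega(L,I^i)^2+\omega(R,I^i)^2\rangle=O(1/r)$. Hence
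$$\langle\omega(L,I^i)+\omega(R,I^i)\rangle=O(\delta).$$

Every regular step is the owner of a use at depth $i$. Its product agrees with the parent of that use on their common cell, and distinct steps own distinct uses. It follows that $\langle\omega(Z,I^i)\rangle=O(\delta)$ as well.

If the cut lies in one of the two middle quarters of $I^i$, then $Z$ agrees with $L$ on the first quarter and with $R$ on the last. In that case
$$|f(L,I^i)-f(R,I^i)|\le\omega(L,I^i)+\omega(R,I^i)+2\omega(Z,I^i).$$
The left side depends only on $\mathcal G_s$ and $I^i$, and the middle quarters make up half of $I^i$. So (U) gives $\langle|f(L,I^i)-f(R,I^i)|\rangle=O(\delta)$. A further application of (U) replaces $f(P,I^i)$ by $\varphi(a(P,I^t))$ for each parent $P$. This proves (3).

**Step 3: an owner is rarely used after it has been served.**

Keep $t\in\{r/2,\,r/2+1\}$, and abbreviate $a_P=a(P,I^t)$. Suppose the cut is uniform in $I^t$ and the use has an owner. Then a left use serves with probability $1-a_L$, and a right use with probability $a_R$, up to $2^{t-r}$. By (U) and (3), the expected number of serving uses, divided by $m$, is
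$$\langle(1-a_L)\mathbf 1_{a_L\ne*}\rangle+\langle a_R\mathbf 1_{a_R\ne*}\rangle+O(\delta)=\langle a_L\ne*\rangle+O(\delta)\le1+O(\delta).$$

On the other hand, every regular step is served. We conclude that $\langle a_L=*\rangle=O(\delta)$, and by (3) also $\langle a_R=*\rangle=O(\delta)$. Moreover, the expected number of *repeat services*, meaning services after an owner's first, is $O(\delta m)$.

Fix $0<\gamma\le1/2$. By (U), in expectation at most $(\gamma+O(\delta))m$ steps of $\mathcal N$ have their cut in the first $\gamma$-fraction of their depth-$t$ cell. Since repeats are rare, these steps are served at most $(\gamma+O(\delta))m$ times in expectation. A left use with $a_L<\gamma$ serves with probability at least $1-\gamma$ under a uniform cut. Thus $\langle a_L<\gamma\rangle\le2\gamma+O(\delta)$, and (3) gives the same bound for $R$. The mirror argument handles $a_P>1-\gamma$. So for each parent $P$,
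$$\langle a_P\notin[\gamma,1-\gamma]\rangle\le4\gamma+O(\delta). \tag{4}$$

Call a use *stale at depth* $t$ if an earlier step has served its owner at that depth. This is determined by $\mathcal G_s$ and $I^t$. Under a uniform cut, a stale use with $a_P\in[\gamma,1-\gamma]$ gives a repeat service with probability at least $\gamma$. By (U) and (4), the probability of a stale use is at most $4\gamma+O(\delta/\gamma)$. Taking $\gamma=\sqrt\delta$ gives, for each parent $P$,
$$\langle\text{the use of }P\text{ is stale at depth }t\rangle=O(\sqrt\delta). \tag{5}$$

**Step 4: stale uses cannot be avoided at two consecutive depths.**

Let $t=r/2$. Call a use *harmful* if all of the following hold:

1. It is a left use with $a(L,I^t)\ge1/2$, or a right use with $a(R,I^t)<1/2$.
2. Its cut lies in the half of $I^t$ that does not contain the cut of its depth-$t$ owner.
3. It serves its owner at depth $t+1$.

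We count harmful uses in two ways. By (3) and Step 3, the expected number of uses satisfying condition 1 is $(1-O(\delta))m$. By (U), the expected number satisfying conditions 1 and 2 is $(1/2-O(\delta))m$.

Apply (4) at depth $t+1$ with $\gamma=1/32$. It leaves, in expectation, at least $(1/4-O(\delta))m$ of these uses with $a(P,I^{t+1})\in[\gamma,1-\gamma]$. All these conditions depend only on $\mathcal G_s$ and $I^{t+1}$. A further application of (U) therefore gives
$$\mathbb E\,\#\{\text{harmful uses}\}\ge\big(1/128-O(\delta)\big)m. \tag{6}$$

For the upper bound, discard the harmful uses that are stale at depth $t$ or belong to a step that is not regular. By (5), this removes $O(\sqrt\delta\,m)$ uses in expectation.

Consider a remaining harmful use, at step $s$ and with depth-$t$ owner $o$. By conditions 1 and 2, it does not serve $o$. The other parent of $s$ has a different restriction to $I^t$. Otherwise $Z_s$ would agree with a parent there, whereas a regular step owns its product. So $o$ is still unserved at depth $t$ after step $s$. There are two cases.

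*No later use has owner $o$ at depth $t$.* Then $o$ is never served, so it is not regular. Each $o$ accounts for at most one such use. The expected count is at most $3m/r$.

*Some later use has owner $o$ at depth $t$.* Map the harmful use to the next such use, breaking a tie in favor of the left parent. This map is injective, because step $s$ has only one use with owner $o$. The parent in the later use has the same restriction to $I^t$. By condition 3, the owner of one of its halves has already been served at depth $t+1$.

Having such a half is determined by the later step's $\mathcal G$ and $I^t$. A uniform cut lands in that half with probability $1/2$, and the use is then stale at depth $t+1$. By (U) and (5), the expected number of uses having such a half is $O(\sqrt\delta\,m)$.

In total, the expected number of harmful uses is $O(\sqrt\delta\,m)$. This contradicts (6) once $r$ is a sufficiently large absolute constant. ◀

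**Proof of Proposition 4.** Let $K=\mathbb E\,\mathsf J(F)$ and $\theta=K/n\le1$. We may assume that $n$ is large and $K\ge\sqrt n$. Put
$$\ell=r\lceil r^2\ln(e\Lambda/\theta)\rceil .$$
Start with the program $[n]$, and prune at levels $\ell,2\ell,\dots,i\ell$, where $i=\lfloor\log_2(K/r)/\ell\rfloor$.

By (2), every program in this sequence has expected size at least $K$. So Proposition 6 applies each time, and $K\le(1-1/r)^in$. Thus $r\ln(1/\theta)\ge i$, which gives
$$\big(r\ln(1/\theta)+1\big)\,\ell\ge\log_2(\sqrt n/r).$$
The left side is at most an absolute constant times $\ln^2(e\Lambda/\theta)$. Hence $\theta\le e\Lambda\,e^{-c\sqrt{\ln n}}$ for large $n$. ◀

### 3.2 A Divide-and-Conquer Scheme

A cross is efficient when crossovers in many different places would all be useful. We therefore collect the left members of many pending joins on one haplotype, and the right members on another. Building these two *carriers* is a smaller instance of the same problem.

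▶ **Theorem 7.** *Let $k\ge2$ and $0<\eta\le1$. If consecutive intervals in Problem 1 are at distance at least $\eta/k$, the problem can be solved with probability at least $1-1/k$ using*
$$O\big(\eta^{-1}k\,(\log k)^2\,8^{\sqrt{\log_2k}}\big)$$
*meioses, arranged in $k^{o(1)}$ generations.*

A *job of order $\mu$ and spacing $\eta$* consists of at most $2^\mu$ intervals, with gaps of length at least $\eta2^{-\mu}$, and a donor haplotype for each interval. The output must agree with each donor on its interval.

We may round $\eta$ down to a power of 2. Put $\mu_0=\lceil\log_2k\rceil$, $\beta=\lceil\sqrt{\mu_0}\,\rceil$ and $u=\lceil6\mu_0/p\rceil$, with $p$ as in (1).

---

**Algorithm 1** Assemble.

**Input:** a job of order $\mu$ and spacing $\eta$, with donors $D_0,D_1,\dots$ from left to right.

For $j=\mu-1,\dots,0$:

1. Divide the intervals into consecutive *runs* of $2^{\mu-j-1}$. The haplotype $D_i$ is correct on run $i$. Put $\mu'=\max(j-\beta,0)$.
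2. Divide the indices $0\le i<2^j$ into residue classes modulo $2^{j-\mu'}$. For each class, in parallel:
   - Recursively build a carrier $L$ that agrees with $D_{2i}$ on the convex hull of run $2i$, for every $i$ in the class. Build $R$ likewise from the runs $2i+1$. Both jobs have order $\mu'$ and spacing $\eta/2$.
   - Perform $u2^\mu/\eta$ meioses of $L$ and $R$.
   - For each $i$ in the class, let $D'_i$ be the first gamete that is clean in the gap between runs $2i$ and $2i+1$. Fail if there is none.
3. Replace the list $D$ by $D'$.

**Output:** $D_0$.

Empty runs are ignored. If run $2i+1$ is empty, put $D'_i=D_{2i}$.

---

**Proof of Theorem 7.** Two consecutive hulls in a recursive job are separated by at least $2^{j-\mu'}$ full runs. They are therefore separated by at least $2^{\mu-\mu'-1}$ of the original gaps, whose total length is at least $(\eta/2)2^{-\mu'}$. So the recursive jobs are valid. Each selected gamete is correct on both of its runs, which proves correctness when no step fails.

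We show by induction on $d$ that a job of order $\mu\le\min(d\beta,\mu_0)$ costs at most $\nu_d2^{\mu+\beta}/\eta$ meioses, where
$$\nu_0=0,\qquad\nu_d=u\mu_0+4\nu_{d-1}.$$
Its recursive jobs have order at most $(d-1)\beta$. Round $j$ has $2^{j-\mu'}\le2^\beta$ classes, so its crosses cost at most $u2^{\mu+\beta}/\eta$. Its carriers cost at most
$$2\cdot2^{j-\mu'}\cdot\nu_{d-1}2^{\mu'+\beta}\cdot\frac2\eta=4\nu_{d-1}\frac{2^{j+\beta}}\eta .$$
Summing over $j<\mu$ proves the claim.

Since $\mu_0\le\beta^2$ and $\nu_d\le u\mu_04^d$, the total cost is at most $u\mu_02^{\mu_0+3\beta}/\eta$. This is the stated bound. The number of generations satisfies $g_d\le\mu_0(1+g_{d-1})$ with $g_0=0$. It is thus at most $(\mu_0+1)^\beta=k^{o(1)}$.

By (1), each sought gamete is missing with probability at most $e^{-pu}$. Every cross performs at least $u/\eta$ meioses per sought gamete, where $\eta$ is the initial spacing. So at most $\mu_02^{\mu_0+3\beta}\le2^{5\mu_0}$ gametes are sought. The probability of failure is at most $2^{5\mu_0}e^{-6\mu_0}\le1/k$. ◀

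▶ **Corollary 8.** *For $k$ loci spaced $1/k$ apart, with consecutive loci assigned to different sources, the least number of meioses that solves Problem 1 with probability at least $1/2$ is $k\,e^{\Theta(\sqrt{\log k})}$.*

**Proof.** Theorem 7 gives the upper bound. Any solution has at least $k-M$ junctions, so $\mathbb E\,\mathsf J(F)\ge(k-M)/2$. Theorem 3 then gives the lower bound. ◀

### 3.3 Reciprocal Gametes

The *reciprocal* of a gamete copies the other parent at every position. Yeast tetrads motivate a model in which both products can be kept. Its complexity is different.

▶ **Proposition 9.** *Suppose that each meiosis also returns the reciprocal gamete. Then any target with two sources and $k\ge2$ loci spaced $1/k$ apart can be bred with $O(k\log k)$ meioses, with probability at least $1-1/k$.*

**Proof.** Maintain a pair of haplotypes that carry opposite sources everywhere. Start with the two sources, listing first the one wanted at the first locus. Cross the pair repeatedly. Replace it by the two products whenever the meiosis is clean in an untreated gap across which the target changes source. Each replacement makes exactly that change of source. By (1), after $\lceil2k\ln k/p\rceil$ meioses a given gap remains untreated with probability at most $k^{-2}$. ◀

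The proof of Theorem 3 does not apply here, because the cut of the second product is known once the first has been seen.

## 4 Expected Gain

We now return to one gamete per meiosis.

▶ **Theorem 10.** *Fix $M$, $C\ge2$, $T$, $\lambda$ and $\Sigma$. There are constants $0<c_1<c_2$ such that, with $\rho_i=\sqrt n\,e^{-c_i\sqrt{\ln n}}$, the following hold as $n\to\infty$.*

1. *For all large $n$, $\ \sigma_w\rho_2\le\Gamma(n)\le\sigma_w\rho_1$.*
2. *Every scheme has $\|X_F\|\le\rho_1$ with probability $1-o(1)$, uniformly over schemes.*
3. *For every deterministic target $x$ with $\|x\|\le\rho_2$, some scheme has $\|X_F-x\|\to0$ in probability, uniformly in $x$.*

The proof is in Appendix A.2. It combines Theorems 3 and 7 with standard Gaussian estimates.

Parts 2 and 3 apply to non-linear losses. For example, consider the threshold-linear loss of [15],
$$\mathcal L(x)=\sum_{i=1}^Tw_i\,\Phi\big((z_i-x_i)/s_i\big),$$
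with fixed thresholds $z_i$ and fixed positive $w_i,s_i$. Part 2 bounds every coordinate of $X_F$ by $O(\rho_1)$. Part 3, applied to a multiple of $\mathbf 1_T$, makes every coordinate at least a constant times $\rho_2$. The Gaussian tail estimate then shows that the best loss attainable with probability tending to one is
$$\exp\big(-n\,e^{-\Theta(\sqrt{\log n})}\big).$$
The same holds for the probability of failing at least one threshold, which determines the all-pass loss. That probability lies between the largest individual failure probability and their sum.

## 5 Discussion

On a fixed map, block selection at resolution $k$ can be carried out by ordinary crossing at a cost of $k^{1+o(1)}$ meioses. The $o(1)$ cannot be reduced to a polylogarithmic factor by any selection rule, however long it runs. Under the infinitesimal model, a gain of $G$ standard deviations accordingly costs $G^2e^{\Theta(\sqrt{\log G})}$ meioses.

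These results are asymptotic. We have not optimized the constants, and the constant $c$ in Theorem 3 is too small to constrain a program of realistic size. The gain theorem assumes known additive scores and infinitely many loci. With finitely many loci the gain eventually saturates, and Problem 1 is then the appropriate formulation.

The constant multiplying $\sqrt{\log n}$ remains open. So does the optimal cost when only a few haplotypes can be stored at a time, since Algorithm 1 keeps many.

## A Remaining Proofs

### A.1 From meioses to splices

**Proof of Theorem 3.** Fix one chromosome and rescale it to $[0,1)$. Its crossover intensity is at most $\lambda$. Let $\mathcal F_0$ contain the scores, the scheme's coins, all choices of starting parent, and all crossovers on the other chromosomes.

Simulate each meiosis from left to right. The current haplotype is initially the starting parent. A step reveals the next crossover, and splices the current haplotype there with the parent to be copied next. If no crossover remains, the step makes a uniform dummy cut whose product is ignored, and the meiosis ends.

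The parents of each step are known beforehand. The next Poisson point has conditional density at most $\lambda$, so the cut has conditional density at most $\lambda+1$. On this chromosome, every available haplotype is a source or a product.

If the chromosome receives $N$ crossovers in all, the simulation takes $n+N$ steps. Pad or truncate it to $\lceil(2\lambda+2)n\rceil$ steps, and output a source if it is truncated. Since $N$ is Poisson with mean at most $\lambda n$, truncation changes the expected number of junctions by at most
$$\mathbb E\big[N;\,N>(2\lambda+1)n\big]=O(1).$$
Apply Proposition 4 with $\Lambda=\lambda+1$, and sum over the $M$ chromosomes. ◀

### A.2 Proof of Theorem 10

**Upper bounds.** Let
$$\xi=\max_{i\in[C]}\ \sup_{0\le u<v\le1}\frac{\|W_i(v)-W_i(u)\|}{\sqrt{(v-u)\ln(e/(v-u))}} .$$
This is almost surely finite by the modulus of continuity of Brownian motion [8]. An almost surely finite measurable seminorm of a Gaussian process has all moments [4], so $\mathbb E\xi^2<\infty$.

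Split $F$ at its junctions and at the chromosome ends. This gives $S=M+\mathsf J(F)$ segments, of lengths $l_1,\dots,l_S$ summing to 1. By Cauchy–Schwarz and the entropy bound,
$$\|X_F\|\le\xi\sum_i\sqrt{l_i\ln(e/l_i)}\le\xi\sqrt{S\ln(eS)} .$$

Now $\ln(eS)\le\ln(en^2)+S/n^2$. Also $\mathbb ES^2=O(n^2)$, since $S-M$ is at most the total number of crossovers. Cauchy–Schwarz and Theorem 3 therefore give, for large $n$,
$$\mathbb E\|X_F\|=O\big(\sqrt{\mathbb ES\cdot\log n}\,\big)\le\sqrt n\,e^{-(c/3)\sqrt{\ln n}} .$$
Take $c_1=c/4$. The upper bound in part 1 follows from $|w^tx|\le\sigma_w\|x\|$, and part 2 follows from Markov's inequality.

**Lower bounds.** Put $\eta=1/\ln n$. By Theorem 7, $n$ meioses suffice to assemble any choice of sources on the intervals
$$[(i-1)/k,\ (i-\eta)/k],\qquad i\in[k],$$
for some $k\ge n\,e^{-O(\sqrt{\log n})}$. We choose the sources using only the scores of these intervals.

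Whether Algorithm 1 fails depends only on the randomness of the meioses. On failure we output source 1, whose mean score is zero. On success, the pattern of sources outside the intervals is independent of the Brownian increments there. Those parts of the genome thus add a conditionally centered Gaussian vector with covariance $\eta\Sigma$.

For part 1, choose on each interval the better of sources 1 and 2. The maximum of two independent standard normal variables has mean $\pi^{-1/2}$. Hence
$$\Gamma(n)\ge(1-1/k)\,\sigma_w\sqrt{(1-\eta)k/\pi}.$$

For part 3, change coordinates so that $\Sigma$ is the identity. Write the scores of sources 1 and 2 on interval $i$ as $y_i\pm v_i$. The $v_i$ are independent centered Gaussian vectors with covariance $(1-\eta)/(2k)$ times the identity, and $y=\sum_iy_i$ is bounded in probability.

The convex set $\{\sum_it_iv_i:t\in[-1,1]^k\}$ has support function $z\mapsto\sum_i|z^tv_i|$. By the law of large numbers, applied on a finite net of unit vectors, this function equals $(1+o(1))\sqrt{k/\pi}$ uniformly on the unit sphere, in probability. So with probability $1-o(1)$ the set contains the ball of radius $\sqrt k/2$. With probability $1-o(1)$ it then contains $x-y$ for every $\|x\|\le\sqrt k/3$.

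We round as in the Shapley–Folkman lemma [13]. A vertex of the polytope
$$\Big\{t\in[-1,1]^k:\ \sum_it_iv_i=x-y\Big\}$$
has at most $T$ coordinates outside $\{-1,1\}$. Rounding these to the nearest sign specifies a source for every interval. The error is at most $T\max_i\|v_i\|$, which tends to zero in probability. The contribution from outside the intervals also tends to zero, since $\eta\to0$. Choosing $c_2$ large enough that $\rho_2\le\sqrt k/3$ proves part 3 and the lower bound in part 1. ◀
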